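\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\JER}{\operatorname{JER}}
\newcommand{\convd}{\overset{d}{\longrightarrow}}
\newcommand{\convp}{\overset{\mathbb{P}}{\longrightarrow}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The limiting error rate of bootstrap FDP bounds\\ in high-dimensional Gaussian linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}

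\begin{document}
\maketitle

\begin{abstract}
Davenport, Thirion and Neuvial use the residual bootstrap to calibrate post hoc bounds on the false discovery proportion (FDP), and prove asymptotic control of the joint error rate for a fixed number $m$ of hypotheses. In this article we determine how fast $m$ may grow with the sample size $n$. We consider Gaussian noise, the linear template, and fixed numbers of covariates and contrasts with leverages of order $1/n$. If $\log m=o(\sqrt n)$, the calibrated threshold is correct up to a factor arbitrarily close to one, for every spatial covariance. This range cannot be extended. For locally dependent noise, with $\log m/\sqrt n\to\gamma\in(0,\infty]$ and $\log m=o(n/\log^2n)$, we compute the limit of the joint error rate under the global null and prove that it exceeds the nominal level. For one contrast between groups at level $0.1$, the limit at $\gamma=\infty$ is about $0.76$, or $0.44$ if the variance is estimated by refitting the model to each resample. Without refitting, sufficiently many orthogonal contrasts bring the limit arbitrarily close to $1$ at a finite value of $\gamma$.
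\end{abstract}

\section{Introduction}

Brain imaging and gene expression studies fit one linear model at each voxel or gene, and often test several contrasts in each model. The number $m$ of hypotheses is then far larger than the number $n$ of subjects. Post hoc inference \citep{GW06,GS11} is well suited to these studies, because it bounds the false discovery proportion (FDP) of all sets of hypotheses at once. \citet{BNR20} derive such bounds from control of the joint error rate. With the usual linear template, the task is to find a quantile of the null distribution of the statistic of \citet{Simes86}.

\citet{DTN22} estimate this quantile with the residual bootstrap. They prove that the error rate is controlled as $n\to\infty$ with $m$ fixed. Their applications have $m\gg n$, and their simulations show a slightly inflated error rate when the noise is rough and the sample is small. This raises two questions: for which $m$ does their guarantee survive, and what does the error rate become when it does not?

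Most high-dimensional bootstrap theory concerns maxima \citep{CCK13}. For Gaussian observations with any covariance, the bounds of \citet{CK26} justify the multiplier bootstrap over rectangles when $\log m=o(n^{1/3})$. For bounded observations, \citet{CC26} obtain valid multiplier critical values when $\log m=o(n^{1/5})$, or $o(n^{1/3})$ under a correlation gap. \citet{Ding25} treat the $k$th largest coordinate. The range $\log m=o(\sqrt n)$ appears in \citet{FHY07}, for bootstrap calibration of individual $t$-tests, and in \citet{Das26}, for Gaussian approximation of self-normalized sums with vanishing third moments. The latter paper also constructs distributions for which the empirical bootstrap of a maximum is conservative. These results do not give the error rate of the bootstrap Simes bound, which depends on all $m$ ranks.

We answer both questions for Gaussian noise and designs with leverages of order $1/n$. If $\log m=o(\sqrt n)$, multiplying the bootstrap threshold by any constant below one gives asymptotic control under every covariance, however degenerate (Theorem~\ref{thm:control}). Our main result concerns locally dependent noise with $\log m/\sqrt n\to\gamma\in[0,\infty]$ and $\log m=o(n/\log^2 n)$. Under the global null, the joint error rate converges to an explicit number $J_\alpha(\gamma)$, and $J_\alpha(\gamma)>\alpha$ as soon as $\gamma>0$ (Theorem~\ref{thm:limit} and Proposition~\ref{prop:J}). White Gaussian noise, for which the uncalibrated Simes bound has the correct limiting level, is therefore already a counterexample.

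The limit is not determined by the smallest $p$-values alone. Sampling with replacement gives each contrast a random scale that is shared by all voxels. This distorts the bootstrap $p$-values by a random function of their magnitude, and the Simes statistic depends on the maximum of that function. As a result, for one contrast and $\alpha<1/2$, the error rate levels off at
\[
\exp\{-\Phi^{-1}(1-\alpha)^2/(2\kappa)\},
\]
where $\kappa\in[1,3]$ depends on how the resamples are studentized. We also show that, for contrasts orthogonal to the intercept, permuting the residuals and refitting removes the inflation for every finite $\gamma$. Proofs are given in the Appendix.

\section{Notation and framework}

\subsection{The linear model}

For each $n$, let $\cV=\cV_n$ be a finite set and suppose that
\[
Y(v)=X\beta(v)+E(v),\qquad v\in\cV,
\]
where $X\in\mathbb R^{n\times r}$ has rank $r$ and $E(v)=(\epsilon_1(v),\dots,\epsilon_n(v))^T$. We usually suppress the dependence on $n$. Let $P$ be the orthogonal projection onto the column space of $X$, and put $Q=I-P$, $P_1=\one\one^T/n$ and $Q_1=I-P_1$. The norm of a matrix is its operator norm, $\Phi$ is the standard normal CDF, and $C$ is a constant that may change from line to line.

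Given nonzero contrasts $c_1,\dots,c_L$, we test $c_l^T\beta(v)=0$ for $(l,v)\in\cH=\{1,\dots,L\}\times\cV$. Let $m=|\cH|$ and let $\cN\subset\cH$ index the true nulls. If $a_l$ is the unit vector in the direction of $X(X^TX)^{-1}c_l$, the $t$-statistics are
\[
T_l(v)=\frac{\ip{a_l}{Y(v)}}{\|QY(v)\|/\sqrt{n-r}}.
\]
We write $T^0$ for the same field with $E$ in place of $Y$, so that $T=T^0$ on $\cN$. Let $p(z)$ be the two-sided $p$-value of $z$ under the $t$ distribution with $n-r$ degrees of freedom, and let $q(z)=2(1-\Phi(|z|))$.

\subsection{Post hoc bounds}

The linear template uses the sets $\mathcal R_k(\lambda)=\{h\in\cH:p(T_h)\le\lambda k/m\}$ for $1\le k\le m$. For a possibly random $\lambda$, the \textbf{joint error rate} is
\[
\JER(\lambda)=\PP\bigl(|\mathcal R_k(\lambda)\cap\cN|\ge k\text{ for some }k\bigr).
\]
Outside this event, every $H\subset\cH$ contains at most
\[
\overline V(H)=\min_k\,(|H\setminus\mathcal R_k(\lambda)|+k-1)\wedge|H|
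\]
true nulls \citep{BNR20}. Let
\[
f(T)=\min_{1\le k\le m}\frac{m\,p_{(k)}}{k}
\]
be the \textbf{Simes statistic}, where $p_{(k)}$ is the $k$th smallest of the $p(T_h)$. We write $f_\Phi$ for the same statistic with $q$ in place of $p$. Then
\begin{equation}\label{eq:jer}
\JER(\lambda)\le\PP(f(T^0)\le\lambda),\quad\text{with equality if }\cN=\cH.
\end{equation}
When $\cN=\cH$, this is also the probability that $\overline V(\cH)<m$. An inflated joint error rate under the global null is thus a failure of the FDP bound itself.

\section{Bootstrapping in growing dimension}

\subsection{The resampling scheme}

Draw $I_1,\dots,I_n$ independently and uniformly from $\{1,\dots,n\}$, and let $S$ be the matrix with entries $S_{ij}=1[I_i=j]$. Let $S_1,\dots,S_B$ be independent copies of $S$, independent of the data. The resampled residuals and the bootstrap statistics are
\[
E^b(v)=S_bQ_1QY(v),\qquad
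T^b_l(v)=\frac{\ip{a_l}{E^b(v)}}{\|(I-\Pi)E^b(v)\|/\sqrt d},
\]
with $T^b_l(v)=0$ if the denominator vanishes. The factor $Q_1$ centres the residuals, as in the proofs of \citet{DTN22}. It has no effect when the model contains an intercept. We treat two variance estimates:
\begin{itemize}
\item the \textbf{plain} estimate, $\Pi=P_1$ and $d=n$, which is the one defined by \citet[Section 3.1]{DTN22};
\item the \textbf{refitted} estimate, $\Pi=P$ and $d=n-r$, which recomputes the usual $t$-statistic on each resample.
\end{itemize}
For a fixed $\alpha\in(0,1)$, the calibrated threshold is
\[
\lambda^*=\inf\Bigl\{\lambda:\frac1B\sum_{b=1}^B1[f(T^b)\le\lambda]\ge\alpha\Bigr\}.
\]
Throughout, $B=B_n$ is any sequence tending to infinity. The results therefore also apply if $B\to\infty$ before $n\to\infty$.

\subsection{Limit results}

All of our results use the following assumption.

\begin{assumption}\label{ass:model}
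a) The design is deterministic, $r$ and $L$ are fixed, and $\max_iP_{ii}=O(1/n)$. The following limits exist:
\[
\Gamma_{lk}=\lim_n\ip{a_l}{a_k},\qquad \kappa_l=3-2\lim_n\|\Pi a_l\|^2\in[1,3].
\]
b) For each $n$, the fields $\epsilon_1,\dots,\epsilon_n$ are i.i.d., centred and Gaussian, with positive variances and correlation function $\rho=\rho_n$.
\end{assumption}

Part a) holds almost surely if the rows of $X$ are i.i.d.\ and bounded with an invertible second moment matrix. Such random designs, if independent of the noise, are covered by conditioning. The refitted estimate always has $\kappa_l=1$. The plain estimate has $\kappa_l=3$ when $\ip{a_l}{\one}=0$, as for a difference of group means or a slope in a model with an intercept. By scale invariance we take all noise variances to be $1$.

Below the critical dimension no condition on $\rho$ is needed.

\begin{theorem}\label{thm:coupling}
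Suppose that Assumption~\ref{ass:model} holds and that $\log m=o(\sqrt n)$. Let $Z^0_l(v)=\ip{a_l}{E(v)}$. There are copies $Z^1$ and $Z^2$ of $Z^0$, independent of each other, such that
\[
f(T^b)/f_\Phi(Z^b)\convp1\qquad\text{for }b=0,1,2.
\]
\end{theorem}

To obtain an exact limit in higher dimension we restrict the dependence.

\begin{assumption}\label{ass:local}
There are constants $D_0<\infty$ and $\rho_0<1$, not depending on $n$, such that each $v$ has $\rho(u,v)\ne0$ for at most $D_0$ points $u$, and $|\rho(u,v)|\le\rho_0$ for $u\ne v$. Moreover $|\Gamma_{lk}|<1$ for $l\ne k$.
\end{assumption}

This allows white noise, and white noise on a lattice smoothed with a fixed kernel of finite support. Let $\xi\in\mathbb R^L$ be centred Gaussian with $\operatorname{cov}(\xi_l,\xi_k)=\Gamma_{lk}^2$, and let $U$ be an independent uniform variable on $(0,1)$. Define
\begin{equation}\label{eq:Lambda}
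R(s)=\frac1L\sum_{l=1}^L\exp\bigl(\sqrt2\,\xi_ls-\kappa_ls^2\bigr),\qquad
\Lambda_\gamma=\Bigl[\max\Bigl\{\frac{R(\gamma)}U,\ \sup_{0\le s\le\gamma}R(s)\Bigr\}\Bigr]^{-1},
\end{equation}
with $R(\infty)=0$. Since $R(0)=1$, we have $0<\Lambda_\gamma\le1$ and $\Lambda_0=U$.

\begin{theorem}\label{thm:law}
Suppose that Assumptions~\ref{ass:model} and~\ref{ass:local} hold and that
\begin{equation}\label{eq:regime}
m\to\infty,\qquad\frac{\log m}{\sqrt n}\to\gamma\in[0,\infty],\qquad\log m=o\Bigl(\frac n{\log^2n}\Bigr).
\end{equation}
Then $f(T^0)\convd U$, whereas $(f(T^1),f(T^2))$ converges in distribution to a pair of independent copies of $\Lambda_\gamma$.
\end{theorem}

The proof identifies $R(s)$ as the factor by which a resample multiplies the frequency of $p$-values of size about $e^{-s\sqrt n}$. The first term in the maximum in \eqref{eq:Lambda} comes from the few smallest $p$-values. The second comes from all the other ranks.

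\section{The joint error rate in growing dimension}

\subsection{Control below the critical dimension}

\begin{theorem}\label{thm:control}
Suppose that Assumption~\ref{ass:model} holds and that $\log m=o(\sqrt n)$. Then, for every $\delta\in(0,1)$ and all sequences of coefficients $\beta$ and correlations $\rho$,
\begin{equation}\label{eq:control}
\limsup_{n\to\infty}\JER((1-\delta)\lambda^*)\le\alpha.
\end{equation}
If $\cN=\cH$, then also $\liminf_n\JER((1+\delta)\lambda^*)\ge\alpha$.
\end{theorem}

\subsection{The error rate at and above the critical dimension}

Let $G_\gamma$ be the CDF of $\Lambda_\gamma$, and let $J_\alpha(\gamma)=\inf\{\lambda:G_\gamma(\lambda)\ge\alpha\}$.

\begin{theorem}\label{thm:limit}
Under the assumptions of Theorem~\ref{thm:law}, $\lambda^*\convp J_\alpha(\gamma)$. If $\cN=\cH$, then
\[
\lim_{n\to\infty}\JER(\lambda^*)=J_\alpha(\gamma),
\]
and the step-down procedure of \citet[Algorithm 1]{DTN22} has the same limiting error rate.
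\end{theorem}

The next result shows that the limit is always too large, and says by how much.

\begin{proposition}\label{prop:J}
\begin{enumerate}
\item[(a)] For all $\Gamma$ and $\kappa_1,\dots,\kappa_L\in[1,3]$, the function $J_\alpha$ is nondecreasing, $J_\alpha(0)=\alpha$, and $J_\alpha(\gamma)>\alpha$ for every $\gamma>0$.
\item[(b)] Let $L=1$ and $\kappa=\kappa_1$. For $0<\gamma<\infty$ and $0<\lambda<1$,
\begin{equation}\label{eq:closed}
G_\gamma(\lambda)=1-\Phi(x)+\lambda e^{(1-\kappa)\gamma^2}\Phi(x-\sqrt2\gamma),
\qquad x=\min_{0<s\le\gamma}\frac{\log(1/\lambda)+\kappa s^2}{\sqrt2\,s}.
\end{equation}
For $\alpha<1/2$, $J_\alpha(\infty)=\exp\{-\Phi^{-1}(1-\alpha)^2/(2\kappa)\}$.
\item[(c)] If $\Gamma$ is the identity, all $\kappa_l$ equal $\kappa$, and $\gamma<\infty$, then
\[
\lim_{L\to\infty}J_\alpha(\gamma)=\min\{1,\alpha e^{(\kappa-1)\gamma^2}\}.
\]
\end{enumerate}
\end{proposition}

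For an instance of (c), let the rows of $X$ be uniform on $[-1,1]^L$, test each coefficient, and use the plain estimate with white Gaussian noise. This model satisfies Assumption~1 of \citet{DTN22} and has $\kappa=3$. If $\gamma^2\ge\frac12\log(1/\alpha)$, its limiting error rate is arbitrarily close to $1$ for large $L$.

Together, these results locate the boundary of validity.

\begin{corollary}\label{cor:iff}
Fix designs and contrasts satisfying Assumption~\ref{ass:model}a, with $|\Gamma_{lk}|<1$ for $l\ne k$, and sets $\cV_n$ with $\log m=o(n/\log^2n)$. Then \eqref{eq:control} holds for every $\delta\in(0,1)$, every $\beta$ and every Gaussian noise if and only if $\log m=o(\sqrt n)$.
\end{corollary}

\subsection{Permuting the residuals}

\citet{DTN22} suggest permuting the residuals as an alternative to the bootstrap. For residuals of the full model this is the method of \citet{terBraak92}. The two schemes behave differently at the critical dimension.

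\begin{proposition}\label{prop:perm}
Suppose that the assumptions of Theorem~\ref{thm:law} hold with $\gamma<\infty$, and that $\ip{a_l}{\one}=0$ for all $l$. Let the $S_b$ be independent uniform permutation matrices, and use the refitted estimate. Then $\lambda^*\convp\alpha$ and $\limsup_n\JER(\lambda^*)\le\alpha$. If $\cN=\cH$, then $\JER(\lambda^*)\to\alpha$.
\end{proposition}

\section{Numerical illustration}

Proposition~\ref{prop:J}(b) gives the following limiting error rates for one contrast at nominal level $0.1$.
\begin{center}
\begin{tabular}{lcccc}
\hline
&$\gamma=0$&$\gamma=1$&$\gamma=2$&$\gamma=\infty$\\ \hline
Plain estimate ($\kappa=3$)&0.10&0.63&0.76&0.76\\
Refitted estimate ($\kappa=1$)&0.10&0.11&0.34&0.44\\ \hline
\end{tabular}
\end{center}
Values of $\log m/\sqrt n$ near $1$ occur in practice. The ratio is $0.81$ in the transcriptomic study of \citet{DTN22}, and $0.99$ in their simulation with $n=100$ and $m=20000$. The slight inflation that they report has the direction predicted here, and is more in line with the second row than the first. We have not examined their software or the speed of convergence, so we do not claim quantitative agreement.

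\section{Discussion}

For Gaussian noise and designs satisfying Assumption~\ref{ass:model}, bootstrap calibration of the linear template extends from fixed $m$ to $\log m=o(\sqrt n)$, up to an arbitrarily small change in the threshold, and this range is sharp. There is no conflict with the fixed-$m$ theorems of \citet{DTN22}.

The results have two practical consequences. First, a threshold $\lambda^*$ well above $\alpha$ is naturally read as a gain from adapting to dependence. Theorem~\ref{thm:limit} shows that such a threshold can arise with independent voxels, where it is caused entirely by the resampling. Second, the two variance estimates are equivalent for fixed $m$ but not at the critical dimension. Since $R$ decreases in each $\kappa_l$, refitting never gives the larger limiting error rate.

Our positive results are restricted to Gaussian noise, and we have not shown that the factor $1-\delta$ in Theorem~\ref{thm:control} can be removed for every covariance. Under Assumption~\ref{ass:local} with $m\to\infty$ it can be, by \eqref{eq:jer} and the case $\gamma=0$ of Theorems~\ref{thm:law} and~\ref{thm:limit}. We also leave open the limit at $\gamma>0$ for strongly dependent fields and for other templates.

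\appendix

\section{The distribution of a resampled statistic}

Every statistic that we consider has the form $\ip{w}{g}/\sqrt{g^TAg/d}$, where $g=E(v)\sim N(0,I_n)$, $A$ is positive semidefinite and $d=n+O(1)$. For $T^0_l$ we have $w=a_l$ and $A=Q$. For a resample, with $K=SQ_1Q$, we have
\[
w_l=K^Ta_l,\qquad A=K^T(I-\Pi)K.
\]
We use the following bounds of \citet[Lemma 1]{LM00}. For $x>0$, each of the events
\begin{equation}\label{eq:LM}
g^TAg-\tr A<-2\sqrt{x\tr A^2},\qquad g^TAg-\tr A>2\sqrt{x\tr A^2}+2\|A\|x
\end{equation}
has probability at most $e^{-x}$.

\subsection{A tail expansion}

\begin{lemma}\label{lem:tail}
Let $w$ and $A$ be deterministic sequences with $\|A\|\le\log n$, $\tr A=n+O(\log n)$ and
\[
\sqrt{n/2}\,(\|w\|^2-1)\to x,\qquad w^TAw\to\eta,\qquad n^{-1}\tr A^2\to\theta,
\]
where the limits are finite. Let $T=\ip wg/\sqrt{g^TAg/d}$ and $z_n^2=o(n/\log^2n)$. Then, uniformly in $0<z\le z_n$ and with $s=z^2/(2\sqrt n)$,
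\begin{equation}\label{eq:tailq}
\log\frac{\PP(|T|\ge z)}{q(z)}=\sqrt2\,xs+(\theta-2\eta)s^2+o(1+s^2).
\end{equation}
In particular $\log(p(z)/q(z))=s^2+o(1+s^2)$, and so
\begin{equation}\label{eq:tailp}
\log\frac{\PP(|T|\ge z)}{p(z)}=\sqrt2\,xs-(1+2\eta-\theta)s^2+o(1+s^2).
\end{equation}
\end{lemma}

\begin{proof}
All estimates are uniform in $z$. Put $u=w/\|w\|$ and $y=z^2/(d\|w\|^2)$, so that $y\|A\|\to0$ and $(y\|A\|)^2=o(y)$. The event $|T|\ge z$ is $g^T(uu^T-yA)g\ge0$. By perturbation of a simple eigenvalue, the largest eigenvalue of $uu^T-yA$ is
\[
\mu=1-y\,u^TAu+O(y^2\|A\|^2)=1-y(\eta+o(1)).
\]
Write the others as $-\mu_1,\dots,-\mu_{n-1}$. The $\mu_j$ interlace the eigenvalues of $yA$. Hence $0\le\mu_j\le y\log n$, $\sum\mu_j=y(n+O(\log n))$ and $\sum\mu_j^2=y^2(\tr A^2+O(\log^2n))$. Set $b_j=\mu_j/\mu$ and $\bar b=\sum b_j$. Then $\max b_j\to0$, $\bar b/z^2\to1$ and
\begin{equation}\label{eq:b}
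\bar b=z^2-2\sqrt2\,xs+4\eta s^2+o(s+s^2),\qquad\sum b_j^2=4(\theta+o(1))s^2.
\end{equation}

Write $q(\sqrt t)=e^{-t/2}\psi(t)$. Diagonalizing the quadratic form and then tilting gives
\[
\PP(|T|\ge z)=\EE\,q\Bigl(\sqrt{\textstyle\sum b_jg_j^2}\Bigr)=\prod_j(1+b_j)^{-1/2}\;\EE\,\psi(\bar b\,\Theta),
\]
where $\Theta=\sum\omega_jg_j^2$ and $\omega_j=b_j/(\bar b(1+b_j))$. We have $\sum\omega_j\to1$ and $\omega_*:=\max\omega_j=O(\log n/n)$, so $\Theta\convp1$. By concavity of the logarithm,
\[
\EE\,\Theta^{-1}=\int_0^\infty\prod_j(1+2t\omega_j)^{-1/2}dt
\le\int_0^\infty(1+2t\omega_*)^{-\sum\omega_j/(2\omega_*)}dt=\frac1{\sum\omega_j-2\omega_*}.
\]
Thus $\Theta^{-1/2}$ is uniformly integrable and $\EE|\Theta^{-1/2}-1|\to0$.

By standard properties of the Mills ratio, $\psi(t)$ decreases and $\sqrt t\,\psi(t)$ increases. So $\psi(at)/\psi(t)$ lies between $1$ and $a^{-1/2}$ for all $a,t>0$, and $\EE\psi(\bar b\Theta)/\psi(z^2)\to1$. The left side of \eqref{eq:tailq} therefore equals
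\[
\frac{z^2}2-\frac12\sum\log(1+b_j)+o(1)=\frac{z^2-\bar b}2+\frac{1+o(1)}4\sum b_j^2+o(1),
\]
and \eqref{eq:b} gives \eqref{eq:tailq}. The $t$ distribution is the case $w=a_1$, $A=Q$, for which $(x,\eta,\theta)=(0,0,1)$.
\end{proof}

\subsection{The resampling matrices}

\begin{lemma}\label{lem:matrices}
Under Assumption~\ref{ass:model}a, the following hold for a bootstrap resample.
\begin{enumerate}
\item[(a)] With probability tending to one, $\|A\|\le\log n$ and $|\tr A-n|\le C\log n$. Also $n^{-1}\tr A^2\convp2$.
\item[(b)] For deterministic unit vectors $a,a'$ and an independent copy $K'$ of $K$,
\[
\ip{K^Ta}{K^Ta'}=\ip a{a'}+O_\PP(n^{-1/2}),\qquad\ip{K^Ta}{K'^Ta'}=O_\PP(n^{-1/2}).
\]
\item[(c)] $\bigl(\sqrt{n/2}\,(\|w_l\|^2-1)\bigr)_{l\le L}\convd\xi$.
\item[(d)] $w_l^TAw_l=2-\|\Pi a_l\|^2+o_\PP(1)$ and $\|Aw_l\|=O_\PP(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $S^TS=\operatorname{diag}(\nu_j)$, where $\nu_j=|\{i:I_i=j\}|$. Since $\PP(\nu_j\ge k)\le1/k!$, the maximum $\nu_*$ of the $\nu_j$ is at most $\log n$ with probability tending to one, and $\EE\nu_*^6=O(\log^6n)$. The matrices $A$ and $S^TS$ are positive semidefinite with norm at most $\nu_*$, and their difference has bounded rank. So their traces differ by $O(\nu_*)$, as do their Frobenius norms. Finally $\sum\nu_j=n$, and
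\[
\sum_j\nu_j^2=n+\sum_{i\ne k}1[I_i=I_k]=2n+O_\PP(\sqrt n),
\]
because the indicators with $i<k$ are pairwise independent.

(b) Let $h_{ik}=1[I_i=I_k]-1/n$ and $\tilde a=Q_1S^Ta$. Then
\begin{equation}\label{eq:gram}
\ip{\tilde a}{\tilde a'}=(1-1/n)\ip a{a'}+\sum_{i\ne k}a_ia'_kh_{ik},
\end{equation}
and the last sum has mean zero and variance at most $2/n$. For a deterministic vector $e$, $\ip{\tilde a}e=\sum_ia_i(Q_1e)_{I_i}$ is a sum of independent centred terms, so $\EE\ip{\tilde a}e^2\le\|e\|^2/n$. In particular $\|P\tilde a\|^2=O_\PP(1/n)$. As $K^Ta=Q\tilde a$, the inner product $\ip{K^Ta}{K^Ta'}$ differs from \eqref{eq:gram} by $O_\PP(1/n)$. For the second claim, condition on $K'$ and take $e=K'^Ta'$.

(c) The entries of $a_l$ satisfy $|a_{l,i}|\le\sqrt{P_{ii}}\le C/\sqrt n$. By the proof of (b) it suffices to consider the variables $\sqrt{n/2}\sum_{i\ne k}a_{l,i}a_{l,k}h_{ik}$. Their covariances are
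\[
(1-1/n)\Bigl(\ip{a_l}{a_{l'}}^2-\sum_ia_{l,i}^2a_{l',i}^2\Bigr)\to\Gamma_{ll'}^2.
\]
A fixed linear combination has the form $W=\sum_{i<k}t_{ik}h_{ik}$ with $|t_{ik}|\le C/\sqrt n$. We may assume that its variance $\sigma^2$ has a positive limit. Each summand has conditional mean zero given either of its arguments. For such sums, \citet[Theorem 2.1]{deJong87} gives $W/\sigma\convd N(0,1)$ provided that $\max_i\sum_k\operatorname{var}(t_{ik}h_{ik})/\sigma^2\to0$ and $\EE W^4/\sigma^4\to3$.

The first of these quantities is $O(1/n)$. For the second, index the terms of $\EE W^4$ by multigraphs with four edges. A term vanishes if some vertex has degree one. For a connected graph on $j$ vertices, use $|h_{ik}|\le1$ off a spanning tree and $\EE(|h_{ik}|\mid I_i)\le2/n$ on it. Such graphs contribute $O(n^j\cdot n^{-2}\cdot n^{1-j})=O(1/n)$. The remaining graphs consist of two disjoint double edges and contribute $3\sigma^4+O(1/n)$. The Cram\'er--Wold device now gives (c).

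(d) Write $a=a_l$ and $w=Q\tilde a$. Since $Q_1\tilde a=\tilde a$, we have $Kw=S\tilde a-SQ_1P\tilde a$, and the last term has norm $O_\PP(\sqrt{\log n/n})$. Let $\zeta_{ij}=1[I_i=j]-1/n$, so that $\tilde a_j=\sum_ia_i\zeta_{ij}$ and $\nu_j=1+\sum_i\zeta_{ij}$. Then
\[
\EE\|S\tilde a\|^2=\sum_j\EE\,\nu_j\tilde a_j^2=n(\EE\zeta_{11}^2+\EE\zeta_{11}^3)\to2.
\]
As $|\tilde a_j|\le C(\nu_j+1)/\sqrt n$, changing one $I_i$ changes $\sum_j\nu_j\tilde a_j^2$ by at most $C(\nu_*+1)^3/n$. By the Efron--Stein inequality its variance is $O(\log^6n/n)$, so $\|S\tilde a\|^2\convp2$. If $(e_k)$ is an orthonormal basis of the range of $\Pi$, then by \eqref{eq:gram}
\[
\|\Pi S\tilde a\|^2=\sum_k\ip{\tilde e_k}{\tilde a}^2=\|\Pi a\|^2+o_\PP(1).
\]
This proves the first claim, since $w^TAw=\|(I-\Pi)Kw\|^2$. For the second,
\[
\|Aw\|\le\|S^TS\tilde a\|+\|S^T\Pi\|\,\|S\tilde a\|+o_\PP(1).
\]
Here $\|S^TS\tilde a\|^2\le Cn^{-1}\sum_j(\nu_j+1)^4=O_\PP(1)$, and $\|S^Te_k\|^2\le\|\tilde e_k\|^2+1=O_\PP(1)$.
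\end{proof}

\section{Two lemmas on the Simes statistic}

For $p$-values $\mathbf p=(p_h)_{h\in\cH}$ and $H\subset\cH$, put
\[
M_H(\mathbf p)=\sup_{t>0}\frac{|\{h\in H:p_h\le t\}|}{mt},\qquad M=M_\cH.
\]
The Simes statistic is $1/M$. Also $M\ge1$, and $M_H$ is subadditive in $H$.

\subsection{A maximal inequality}

A dimension-free inequality of the following kind appears in \citet{Wei26}, who also applies it to studentized means by conditioning on the denominators, as we shall. We claim no novelty for it and include a proof for completeness. The stopping argument, which we use again for Proposition~\ref{prop:J}, follows the demimartingale inequality of \citet{NW82}.

\begin{lemma}\label{lem:maximal}
Let $(Z_h)$ be a centred Gaussian vector with unit variances, and let $\mathbf q=(q(Z_h))$. For every deterministic $H$ and $y>0$, $\PP(M_H(\mathbf q)>y)\le8|H|/(my)$. Consequently $\EE M_H(\mathbf q)^{1/2}\le2(8|H|/m)^{1/2}$.
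\end{lemma}

\begin{proof}
Define $u_j\ge0$ by $q(u_j)=2^{-j}$. Let $\psi_0=1$, and let $\psi_j(z)=(|z|-u_{j-1})_+/(u_j-u_{j-1})$ for $j\ge1$. Since $q$ is log-concave on $[0,\infty)$, the gaps $u_j-u_{j-1}$ decrease. Hence $e_j:=\EE\psi_j(Z_h)\le\sum_{i\ge j-1}2^{-i}=4\cdot2^{-j}$. Put $W_j=\sum_{h\in H}\psi_j(Z_h)/e_j$. As $\psi_j(z)\ge1[q(z)\le2^{-j}]$, splitting the range of $t$ into dyadic intervals gives $mM_H(\mathbf q)\le8\sup_jW_j$.

Fix $x>0$ and let $\tau$ be the first $j$ with $W_j>x$. The event $\{\tau>j\}$ is a symmetric convex set in $Z$. By the theorem of \citet{Prekopa73} that marginals of log-concave functions are log-concave, $\PP(\tau>j\mid Z_h=z)$ is an even log-concave function of $z$. It is therefore nonincreasing in $|z|$. The function $\psi_{j+1}/e_{j+1}-\psi_j/e_j$ has Gaussian mean zero and changes sign once in $|z|$, from negative to positive. It follows that $\EE[(W_{j+1}-W_j)1[\tau>j]]\le0$. Summing gives $\EE W_{\tau\wedge k}\le W_0=|H|$ for every $k$, so $\PP(\tau<\infty)\le|H|/x$. The moment bound follows by integration.
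\end{proof}

\subsection{A limit under local dependence}

\begin{lemma}\label{lem:simes}
Let $m\to\infty$, and let $\mathbf p^1,\mathbf p^2$ be arrays of $m$ variables in $(0,1]$. Suppose that the $2m$ variables are the vertices of a graph of bounded degree in which each is independent of the collection of its non-neighbours. Put $F_b(t)=m^{-1}\sum_h\PP(p_h^b\le t)$. Suppose that, for every $x>0$,
\begin{enumerate}
\item[(i)] each variable is at most $x/m$ with probability $O(1/m)$, and any two are both at most $x/m$ with probability $o(1/m)$, uniformly;
\item[(ii)] $mF_b(x/m)\to\mu_bx$ and $\sup_{t\ge x/m}F_b(t)/t\to\mu_b^*$, where $\mu_b$ and $\mu_b^*$ are finite and do not depend on $x$.
\end{enumerate}
Then $(M(\mathbf p^b))_{b=1,2}\convd(\max\{\mu_b/U_b,\mu_b^*\})_{b=1,2}$, where $U_1,U_2$ are independent and uniform on $(0,1)$.
\end{lemma}

\begin{proof}
Let $N_b(t)=|\{h:p_h^b\le t\}|$. Fix $x\ge1$ and split the supremum defining $M$ at $t=x/m$.

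For the lower range, take a finite partition of $(0,x]$ into intervals, and consider the indicators that $mp_h^b$ lies in each interval. By \citet[Theorem 2]{AGG89}, their joint law is within total variation distance $C(b_1+b_2)$ of that of independent Poisson variables with the same means. Here $b_1$ sums the products of the means over equal or neighbouring indicators, and $b_2$ sums the means of the products over distinct neighbouring indicators. Both tend to zero by (i). So $(N_b(y/m))_{y\le x}$, $b=1,2$, converge jointly to independent Poisson processes $\mathcal P_b$ with rates $\mu_b$. By continuous mapping, jointly in $b$,
\[
\sup_{t\le x/m}\frac{N_b(t)}{mt}\convd\sup_{y\le x}\frac{\mathcal P_b(y)}y.
\]

For the upper range, fix $\delta\in(0,1)$ and let $t_j=(1+\delta)^jx/m$ for $j\ge0$. The degree bound and (ii) give $\operatorname{var}N_b(t_j)\le CmF_b(t_j)\le Cmt_j$, with $C$ independent of $x$. By Chebyshev's inequality,
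\[
\PP\bigl(|N_b(t_j)-mF_b(t_j)|>\delta mt_j\text{ for some }j\bigr)\le\sum_j\frac C{\delta^2mt_j}\le\frac C{\delta^3x}.
\]
Off this event, monotonicity of $N_b$ and $F_b$ yields
\[
\frac{\mu_b^*}{1+\delta}-\delta-o(1)\le\sup_{t\ge x/m}\frac{N_b(t)}{mt}\le(1+\delta)(\mu_b^*+\delta)+o(1).
\]
Letting $x\to\infty$ and then $\delta\to0$ shows that the limit of $M(\mathbf p^b)$ is $\max\{\sup_{y>0}\mathcal P_b(y)/y,\ \mu_b^*\}$, jointly in $b$.

It remains to identify the supremum. For independent uniform $p$-values, $1/M$ is exactly uniform \citep{Simes86} and $\mu_b=\mu_b^*=1$. A unit-rate process has $\sup_y\mathcal P(y)/y\ge1$ almost surely, so this supremum is distributed as $1/U$. Rescaling time gives $\mu_b/U$ for rate $\mu_b$.
\end{proof}

\section{Proofs for the main text}

\subsection{Proof of Theorem~\ref{thm:coupling}}

Put $\ell=\log(mn)$, so that $\ell^2/n\to0$. A union bound shows that $m$ centred Gaussian variables of variance at most $\sigma^2$ are all bounded in absolute value by $2\sigma\sqrt\ell$ with probability tending to one.

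\emph{Step 1: separating numerator and denominator.}
Consider one resample and condition on $S$. By Lemma~\ref{lem:matrices} we may discard an event of arbitrarily small probability and assume that
\[
\|A\|\le\log n,\quad|\tr A-n|\le C\log n,\quad\tr A^2\le3n,\quad\|Aw_l\|\le C,\quad\bigl|\|w_l\|-1\bigr|\le Cn^{-1/2}.
\]
These conditions also hold for $A=Q$ and $w_l=a_l$, so Steps 1 and 2 cover $T^0$ as well. Write $T$ for the field under consideration. For $h=(l,v)$ define
\[
u_l=\frac{w_l}{\|w_l\|},\quad\tilde Z_h=\ip{u_l}{E(v)},\quad E_h^\perp=E(v)-\tilde Z_hu_l,\quad D_h=\frac{(E_h^\perp)^TAE_h^\perp}d.
\]
For each $l$, the fields $(\tilde Z_{l,v})_v$ and $(D_{l,v})_v$ are independent, because the $\epsilon_i$ are i.i.d.\ Gaussian. Uniformly in $h$,
\[
\frac{E(v)^TAE(v)}d=D_h+\frac{\tilde Z_h^2\,u_l^TAu_l+2\tilde Z_h\ip{Au_l}{E_h^\perp}}d=D_h+O_\PP(\ell/n).
\]
We have $\EE D_h=1+O(\log n/n)$, and \eqref{eq:LM} gives
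\begin{equation}\label{eq:D}
\PP(|D_h-\EE D_h|>x)\le2\exp\bigl(-C^{-1}\min\{nx^2,nx/\log n\}\bigr).
\end{equation}
In particular $\max_h|D_h-1|\convp0$. So, with probability tending to one, all $|T_h|$ are at most $3\sqrt\ell$ and
\[
|T_h-\tilde Z_h|\le2\sqrt\ell\,\bigl(|D_h-1|+Cn^{-1/2}\bigr).
\]
The derivative of $\log q$ is at most $1+|z|$ in absolute value. By Lemma~\ref{lem:tail}, $p(z)/q(z)\to1$ uniformly for $|z|\le3\sqrt\ell$. Hence, for fixed $\delta\in(0,1)$, with probability tending to one,
\begin{equation}\label{eq:logp}
|\log p(T_h)-\log q(\tilde Z_h)|\le\delta+\Delta_h\quad\text{for all }h,\qquad\text{where }\Delta_h=8\ell|D_h-1|.
\end{equation}

\emph{Step 2: removing the denominators.}
The largest $\Delta_h$ need not be small, so we bound the joint contribution of those that are not. Let $\omega=n/\ell^2\to\infty$. By \eqref{eq:D} and $\ell\ge\log n$, for large $n$,
\[
\PP(\Delta_h>j\delta)\le2\exp(-\omega\delta^2j/C)\qquad\text{for all }j\ge1.
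\]
Let $H_{lj}=\{(l,v):j\delta<\Delta_{l,v}\le(j+1)\delta\}$, $\mathbf p=(p(T_h))$ and $\mathbf q=(q(\tilde Z_h))$. Put
\[
\Xi=\sum_{l=1}^L\sum_{j\ge1}e^{(j+2)\delta}M_{H_{lj}}(\mathbf q).
\]
On the event \eqref{eq:logp}, subadditivity gives
\[
M(\mathbf p)\le e^{2\delta}M(\mathbf q)+\Xi,\qquad M(\mathbf q)\le e^{2\delta}M(\mathbf p)+\Xi.
\]
The set $H_{lj}$ is independent of $(\tilde Z_{l,v})_v$, so Lemma~\ref{lem:maximal} applies conditionally on it. With Jensen's inequality,
\[
\EE\,\Xi^{1/2}\le C\sum_{l,j}e^{j\delta/2}\bigl(\EE|H_{lj}|/m\bigr)^{1/2}
\le C\sum_{j\ge1}\exp\Bigl(\frac{j\delta}2-\frac{\omega\delta^2j}{C}\Bigr)\to0.
\]
Since $M\ge1$ and $\delta$ is arbitrary, $f(T)/f_\Phi(\tilde Z)\convp1$. This proves the case $b=0$.

\emph{Step 3: making two resamples independent.}
Let the columns of $O\in\mathbb R^{n\times r}$ be an orthonormal basis of the column space of $X$. Put $K_b=S_bQ_1Q$ and $W=[K_1^TO,\ K_2^TO]$. By Lemma~\ref{lem:matrices}(b), $W^TW=I+O_\PP(n^{-1/2})$. The polar decomposition of $W$ gives a matrix $[O_1,O_2]$ with orthonormal columns, at distance $O_\PP(n^{-1/2})$ from $W$. Define
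\[
Z_l^b(v)=\ip{O_bO^Ta_l}{E(v)},\qquad b=1,2.
\]
Given $(S_1,S_2)$, these are independent Gaussian fields, each with the law of $Z^0$. The same therefore holds unconditionally. For resample $b$ we have $\|u_l-O_bO^Ta_l\|=O_\PP(n^{-1/2})$. Hence $\max_h|Z_h^b-\tilde Z_h|=O_\PP(\sqrt{\ell/n})$ and
\[
\max_h|\log q(Z_h^b)-\log q(\tilde Z_h)|=O_\PP(\ell/\sqrt n)=o_\PP(1).
\]
Thus $f_\Phi(\tilde Z)/f_\Phi(Z^b)\convp1$, and Step 2 completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:law}}

Let $x_n^b=(\sqrt{n/2}\,(\|w_l^b\|^2-1))_{l\le L}$, where $b$ indicates the resample. Call the pair $(S_1,S_2)$ \emph{good} if both resamples satisfy the two bounds of Lemma~\ref{lem:matrices}(a), and the quantities $n^{-1}\tr A^2$, $w_l^TAw_l$ and $\ip{w_l^b}{w_k^{b'}}$ are all within $\delta_n$ of their limits in that lemma. If $\delta_n\to0$ slowly enough, the pair is good with probability tending to one.

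First fix a deterministic sequence of good pairs with $x_n^b\to x^b$. We check the conditions of Lemma~\ref{lem:simes} for $p_h^b=p(T_h^b)$. Join two variables when their locations have nonzero correlation. By Assumption~\ref{ass:local} and Gaussianity, this graph has the required properties.

Let $z_t\ge0$ solve $p(z_t)=t$. By Lemma~\ref{lem:tail}, $\log p(z)\sim-z^2/2$ when $z\to\infty$ and $z^2=o(n/\log^2n)$. So $z_{x/m}^2\sim2\log m$ for each $x>0$. For resample $b$ and contrast $l$, Lemma~\ref{lem:tail} applies with $\theta=2$ and $\eta=2-\lim\|\Pi a_l\|^2$, which gives $1+2\eta-\theta=\kappa_l$. Hence, uniformly in $v$ and $x/m\le t\le1$,
\[
\frac{\PP(p_{l,v}^b\le t)}t=\exp\bigl\{\sqrt2\,x_l^bs-\kappa_ls^2+o(1+s^2)\bigr\},\qquad s=\frac{z_t^2}{2\sqrt n}.
\]
As $t$ decreases from $1$ to $x/m$, $s$ increases continuously from $0$ to a value that tends to $\gamma$. Let $R_b$ be the function $R$ with $x^b$ in place of $\xi$. Then (ii) holds with $\mu_b=R_b(\gamma)$ and $\mu_b^*=\sup_{s\le\gamma}R_b(s)$, and the first part of (i) holds too. When $\gamma=\infty$, the bound $\kappa_l\ge1$ makes large values of $s$ uniformly negligible.

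For the second part of (i), take two distinct statistics. Their standardized numerators $Z,Z'$ have correlation at most some fixed $\rho_1<1$ in absolute value. By considering $Z+Z'$ and $Z-Z'$,
\[
\PP(|Z|\wedge|Z'|\ge y)\le4\exp\{-y^2/(1+\rho_1)\}.
\]
By the first bound in \eqref{eq:LM}, a squared denominator is below $1-\delta$ with probability at most $e^{-\delta^2n/C}=o(1/m)$. The probability that both statistics exceed $z_{x/m}$ in absolute value is therefore at most
\[
4\,m^{-2(1-\delta)/(1+\rho_1)+o(1)}+o(1/m),
\]
which is $o(1/m)$ for small $\delta$. So Lemma~\ref{lem:simes} applies.

Now let the resamples be random. For a bounded continuous $\varphi$, let $\Psi(x^1,x^2)$ be the mean of $\varphi$ under the limit law of $(f(T^1),f(T^2))$ just obtained. The function $\Psi$ is continuous, since $\sup_{s\le\gamma}R_b(s)$ is a finite convex function of $x^b$. The argument above applies along any subsequence. Therefore
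\[
\EE[\varphi(f(T^1),f(T^2))\mid S_1,S_2]-\Psi(x_n^1,x_n^2)\to0
\]
uniformly over good pairs with $(x_n^1,x_n^2)$ in a fixed compact set. By Lemma~\ref{lem:matrices}(c), $x_n^1$ and $x_n^2$ converge in distribution to independent copies of $\xi$. Taking expectations gives the bootstrap limit.

The $p$-values of $T^0$ are exactly uniform, and the same graph and pair bound apply to them. Lemma~\ref{lem:simes}, for a single array with $\mu_1=\mu_1^*=1$, gives $f(T^0)\convd U$.\qed

\subsection{Proofs of Theorems~\ref{thm:control} and~\ref{thm:limit}}

We use the two-replicate argument of \citet{Hoeffding52}. Suppose that $(f(T^1),f(T^2))$ converges in distribution to two independent variables with CDF $G$. The resamples are exchangeable and $B\to\infty$. Computing two moments therefore shows that $B^{-1}\sum_b1[f(T^b)\le\lambda]\convp G(\lambda)$ at each continuity point of $G$. Hence
\begin{equation}\label{eq:quantile}
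\lambda_--o_\PP(1)\le\lambda^*\le\lambda_++o_\PP(1),
\end{equation}
where $\lambda_-=\inf\{\lambda:G(\lambda)\ge\alpha\}$ and $\lambda_+=\sup\{\lambda:G(\lambda)\le\alpha\}$.

\begin{proof}[Proof of Theorem~\ref{thm:control}]
Since $f_\Phi(Z^0)\in[0,1]$, it suffices to work along a subsequence on which it converges in distribution, with limiting CDF $G$. Lemma~\ref{lem:maximal} gives $G(\lambda)\le8\lambda$, so $\lambda_->0$. By Theorem~\ref{thm:coupling}, $f(T^0)$ has the same limit and \eqref{eq:quantile} holds. With probability tending to one, $(1-\delta)\lambda^*\le(1-\delta/2)\lambda_+$. By \eqref{eq:jer} and the portmanteau lemma,
\[
\limsup_n\JER((1-\delta)\lambda^*)\le G((1-\delta/2)\lambda_+)\le\alpha.
\]
Similarly $(1+\delta)\lambda^*\ge(1+\delta/2)\lambda_-$ with probability tending to one. If $\cN=\cH$, this gives $\liminf_n\JER((1+\delta)\lambda^*)\ge G(\lambda_-)\ge\alpha$.
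\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Theorem~\ref{thm:law}, \eqref{eq:quantile} holds with $G=G_\gamma$. The variable $\Lambda_\gamma$ is a continuous function of $(U,\xi)$, whose law has connected support. So the support of $\Lambda_\gamma$ is an interval, and $\lambda_-=\lambda_+=J_\alpha(\gamma)$. As $f(T^0)\convd U$, \eqref{eq:jer} gives the limit of the error rate.

The step-down procedure starts from $\lambda^*$, discards the hypotheses with $p$-value below $\lambda^*/m$, and recalibrates on the rest. Recalibration can only raise the threshold. If $f(T)>\lambda^*$, nothing is discarded and the procedure stops. Under the global null its error event is therefore also $\{f(T)\le\lambda^*\}$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:J} and Corollary~\ref{cor:iff}}

\begin{proof}[Proof of Proposition~\ref{prop:J}]
(a) Fix $\lambda\in(0,1)$ and let $\tau=\tau(\xi)=\inf\{s:R(s)\ge1/\lambda\}$. For $\gamma<\infty$, integrating out $U$ gives
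\begin{equation}\label{eq:stop}
G_\gamma(\lambda)=\PP(\tau\le\gamma)+\lambda\EE[R(\gamma);\tau>\gamma]=\lambda\EE R(\tau\wedge\gamma)
=\lambda+\lambda\int_0^\gamma\EE[R'(s);\tau>s]\,ds.
\end{equation}
We show that the integrand is negative for $s>0$. Let $g_l=(\Gamma_{kl}^2)_{k\le L}$, which has nonnegative entries. Tilting by $\exp(\sqrt2\xi_ls-s^2)$ shifts $\xi$ by $\sqrt2sg_l$, so
\[
\EE[R'(s);\tau>s]=\frac1L\sum_le^{(1-\kappa_l)s^2}\,\EE\bigl[(\sqrt2\,\xi_l-2(\kappa_l-1)s)\chi_l\bigr],
\qquad\chi_l=1[\tau(\xi+\sqrt2sg_l)>s].
\]
The indicator $\chi_l$ is nonincreasing in every coordinate of $\xi$, and $\xi-\xi_lg_l$ is independent of $\xi_l$. Hence $\EE[\chi_l\mid\xi_l=y]$ is nonincreasing in $y$. It vanishes for large $y$. It does not vanish almost everywhere, because $\tau(\xi)>s$ for $\xi$ near $0$ and the tilted law is equivalent to the original one. Therefore $\EE[\xi_l\chi_l]<0$. As $\kappa_l\ge1$, the integrand is negative.

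So $G_\gamma(\lambda)$ decreases strictly in $\gamma$ from $G_0(\lambda)=\lambda$. By bounded convergence it tends to $\PP(\tau<\infty)=G_\infty(\lambda)$. Thus $J_\alpha$ is nondecreasing. For $\gamma>0$ we have $G_\gamma(\alpha)<\alpha$, and right-continuity gives $J_\alpha(\gamma)>\alpha$.

(b) When $L=1$, $\{\tau\le\gamma\}=\{\xi\ge x\}$ with $x$ as in \eqref{eq:closed}. The first equality in \eqref{eq:stop} then gives \eqref{eq:closed}. Moreover $\sup_{s\ge0}R(s)=\exp\{\xi_+^2/(2\kappa)\}$, so $\Lambda_\infty=\exp\{-\xi_+^2/(2\kappa)\}$, which has the stated quantile.

(c) By the uniform law of large numbers, $R(s)\to e^{(1-\kappa)s^2}$ uniformly on $[0,\gamma]$, almost surely as $L\to\infty$. Hence $\Lambda_\gamma\convd\min\{Ue^{(\kappa-1)\gamma^2},1\}$. The support of this limit is an interval, so the quantiles converge.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
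Sufficiency is Theorem~\ref{thm:control}. If $\log m$ is not $o(\sqrt n)$, then \eqref{eq:regime} holds along a subsequence with some $\gamma>0$. Take $\beta=0$ and white noise. Along this subsequence, Theorems~\ref{thm:law} and~\ref{thm:limit} give $\JER((1-\delta)\lambda^*)\to(1-\delta)J_\alpha(\gamma)$. This exceeds $\alpha$ for small $\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:perm}}

We recompute the quantities of Lemma~\ref{lem:matrices}. Now $S^TS=I$, so $\|A\|\le1$ and both $\tr A$ and $\tr A^2$ equal $n+O(1)$. Since $\ip{a_l}\one=0$, we have $Q_1S^Ta_l=S^Ta_l$, and $\EE\ip{S^Ta_l}e^2\le\|e\|^2/(n-1)$ for deterministic $e$. Hence
\[
\|w_l-S^Ta_l\|=O_\PP(n^{-1/2}),\qquad\|w_l\|^2=1-O_\PP(1/n).
\]
The inner products of the $w_l$ tend to $\Gamma_{lk}$ within a resample and to zero across two resamples. Also $\|Kw_l-a_l\|=O_\PP(n^{-1/2})$ and $(I-P)a_l=0$, so $w_l^TAw_l\convp0$.

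Thus \eqref{eq:tailp} applies with $(x,\eta,\theta)=(0,0,1)$. Since $\gamma<\infty$, its right side is $o(1)$ over the relevant range of $s$. The proof of Theorem~\ref{thm:law} now applies with $R\equiv1$, and shows that $(f(T^1),f(T^2))$ converges to two independent uniform variables. By \eqref{eq:quantile}, $\lambda^*\convp\alpha$. The result follows from \eqref{eq:jer} and $f(T^0)\convd U$.\qed

\end{document}
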